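# Changing Graphs and Unguarded Fixpoints: Finite-State Temporal GNNs Recover from Any History on Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which properties of the current snapshot finite-state recursive temporal graph neural networks (recTGNNs) and graph state space models (GSSMs) can keep up with while the graph changes. A model *tracks* a property if, in every period in which the graph stays fixed, the number of steps with a wrong output is bounded in terms of the size of the graph, whatever happened before. On undirected graphs of bounded degree, GSSMs track exactly the properties definable in the modal logic $\mathrm{K}^\#$. Finite-state recTGNNs, and guarded $\mu\mathrm{TL}_f\times\mathrm{K}^\#$ formulas, track exactly the properties that can be decided in linear space from any equitable quotient of the graph. If the decision procedure also runs in polynomial time, each change causes only polynomially many wrong steps. This covers the whole modal $\mu$-calculus over $\mathrm{K}^\#$, with arbitrary alternation and no temporal guards. The proof constructs a deterministic, synchronous, self-stabilising finite automaton that uses no identifiers, no leader and no bound on the number of nodes.

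**Keywords**

temporal graph neural networks, state space models, expressive power, modal $\mu$-calculus, self-stabilisation

## 1. Introduction

Recursive temporal graph neural networks (recTGNNs) and graph state space models (GSSMs) spend a fixed number of message-passing rounds on each snapshot of a changing graph. Which fixpoints can they compute in this way? Sälzer et al. [2] related recTGNNs to product logics. Alsmann et al. [1] showed that GSSMs express $\mathrm{pLTL}_f\times\mathrm{K}^\#$ and that recTGNNs express the temporally guarded formulas of $\mu\mathrm{TL}_f\times\mathrm{K}^\#$. They propose fixpoints as the dividing line between the two architectures and ask for matching upper bounds.

Guardedness is treated as a normal form in [1], but it is a real restriction once recursion runs along edges. The formula $\mathit{reach}:=\mathtt{rec}X.\,c\vee\Diamond X$ has no guarded equivalent, because at the first time step a guarded formula sees only a bounded distance. One can still ask that a model catch up with such a formula after each change. Plain iteration does not achieve this: when the colour $c$ disappears, adjacent nodes keep confirming each other's outdated values. Nor can the model restart after each change, since edges can be rewired without any node receiving a different message.

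We call catching up after every change *tracking*, and give matching upper and lower bounds for it on undirected graphs of bounded degree. GSSMs track exactly $\mathrm{K}^\#$. Finite-state recTGNNs track exactly the properties decidable in linear space on equitable quotients. In particular, every formula of the modal $\mu$-calculus over $\mathrm{K}^\#$ has a guarded counterpart that disagrees with it at only $n^{O(1)}$ time steps per change, on graphs with $n$ nodes.

Earlier results on recurrent GNNs concern a fixed graph and a prescribed initial state. Ahvonen et al. [3] characterise floating-point models by a rule-based logic. Bollen et al. [4] express the graded $\mu$-calculus using unbounded counters. Rosenbluth and Grohe [5] prove computational completeness with unbounded precision when the size of the graph is given.

On temporal graphs the past leaves unknown hidden states behind, so the problem is one of self-stabilisation [6]. The closest results in that area each use a resource that is unavailable here. Boldi and Vigna [7] give a universal deterministic protocol for anonymous networks, with memory that grows with the network. Itkis and Levin [8] solve linear-space tasks with finite automata and pointers, using randomness to elect a leader. Blin et al. [9] build a spanning tree deterministically with constant memory, at any degree, given a distinguished node. Bacquey [10] needs none of these resources, but works on cycles and from a clean start. Our main contribution is a universal self-stabilising construction for bounded degree that is deterministic, anonymous and finite-state at once.

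## 2. Models

**Temporal graphs.** We use the models of [1]. A temporal graph is a sequence $G_1G_2\cdots$ of finite, simple, undirected, coloured graphs on a common node set. A recTGNN computes the state $\boldsymbol z_v(t)$ by applying a fixed message-passing network (MPNN) to $G_t$, labelled with the colours and the states $\boldsymbol z_u(t-1)$. Its output is a function of $\boldsymbol z_v(t)$. It is *finite-state* if these states range over one finite set for all inputs, as they do under fixed precision.

A GSSM is a stack of layers. Each layer applies an MPNN to every snapshot, followed by a linear recurrence and an output map at every node. We allow arbitrary input-dependent gates and arbitrary precision.

**Tracking.** Fix a degree bound $\Delta$. A *property* $\mathcal P$ is an isomorphism-closed class of connected pointed graphs $(C,v)$ of degree at most $\Delta$. In a disconnected graph it is evaluated on the component of $v$.

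A model or formula *tracks* $\mathcal P$ with *cost* $f$ if the following holds on every temporal graph. In any interval in which the snapshot is a fixed graph of degree at most $\Delta$, and for any component $C$ of this graph with $n$ nodes, there are at most $f(n)$ time steps at which the output of some node of $C$ differs from $\mathcal P$. Earlier snapshots are unrestricted. We say that it *tracks* $\mathcal P$ if it does so with some cost.

**Quotients.** A partition of the nodes into non-empty classes $1,\dots,k$ is *equitable* if all nodes of class $i$ have the same colour and, for each $j$, the same number $M_{ij}$ of neighbours in class $j$. Its *quotient* consists of these colours and numbers.

A property $\mathcal P$ is *decidable in linear space on quotients* if a deterministic Turing machine decides $(C,v)\in\mathcal P$ with $O(k)$ work cells, given as read-only input the quotient of any equitable partition of $C$ with $k$ classes and the class of $v$. We write $\mathrm{LinQ}_\Delta$ for the class of these properties.

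## 3. Logics

**Formulas.** The logic $\mathrm{K}^\#$ is built from colours, Boolean connectives and linear inequalities between the numbers $\#\psi$ of neighbours satisfying formulas $\psi$. We write $\mu\mathrm{K}^\#$ for its extension by least and greatest fixpoints of monotone bodies, evaluated on the current snapshot.

The logic $\mu\mathrm{TL}_f\times\mathrm{K}^\#$ has the recursion operator $\mathtt{rec}$ and the yesterday operators $\mathtt Y$ and $\hat{\mathtt Y}$, which are false and true, respectively, at the first time step. A formula is *guarded* if every variable occurs under one of them within its fixpoint body. Every guarded formula is computed by a recTGNN whose states are Boolean vectors [1, Theorem 2].

**Rules.** The *0-type* of a node in a labelled graph is its label. Its *$(r+1)$-type* consists of its $r$-type and the multiset of the $r$-types of its neighbours. For degree at most $\Delta$ and finitely many labels there are finitely many $r$-types.

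A *rule* has a finite set $Q$ of states with an output bit each, an initial state $q_0$ and a radius $r\ge1$. It determines the next state of a node from its $r$-type in the graph labelled by colours and states. If a node at distance less than $r$ has degree above $\Delta$, the next state is $q_0$.

**Lemma 1 (Rules are guarded).** *The output of every rule is defined by a guarded $\mu\mathrm{TL}_f\times\mathrm{K}^\#$ formula.*

*Proof.* Take a variable $X_q$ for each state. Express "the previous state is $q$" by $\mathtt YX_q$ for $q\neq q_0$ and by $\hat{\mathtt Y}X_{q_0}$ for $q_0$. Every type $\theta$ is then defined by a formula $\chi_\theta$ that is positive in these atoms: state the preceding type, the degree, and a lower bound on the number of neighbours of each preceding type.

Let $X_q$ equal the disjunction of the $\chi_\theta$ that the rule maps to $q$. For $q_0$ add the variable-free condition on large degrees. This system is guarded, and by induction on time its unique solution describes the run of the rule. Bekić's lemma [13] turns each component into a formula. Take the disjunction over the states with output 1. □

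## 4. Upper Bounds

**Theorem 1 (GSSMs track $\mathrm{K}^\#$).** *A property of graphs of degree at most $\Delta$ is tracked by a GSSM if and only if it is definable in $\mathrm{K}^\#$ on these graphs.*

*Proof.* Let $r$ be the total number of message-passing layers of the GSSM. On a constant temporal graph, induction over the layers shows that the whole output sequence of a node depends only on its $r$-type. A tracked property is therefore a finite union of $r$-types, and hence definable. The converse is a special case of [1, Theorem 1]. □

**Lemma 2 (Linear space).** *Suppose that the outputs of a finite-state recTGNN eventually agree with $\mathcal P$ on every constant temporal graph of degree at most $\Delta$. Then $\mathcal P\in\mathrm{LinQ}_\Delta$.*

*Proof.* Let $Q$ be the set of states, including the initial one. On bounded degree all intermediate embeddings range over finite sets, so every layer is a finite table. Nodes in one class of an equitable partition always have equal embeddings. The run can thus be simulated on the quotient in space $O(k)$. After $|Q|^k$ steps it is periodic, so its outputs are correct. □

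The next observation adapts the lower bound for silent protocols [14]. It shows that tracking cannot in general be done with finitely many states that converge.

**Proposition 1 (No bounded period).** *Let $\Delta\ge2$ and let a finite-state recTGNN track $\mathit{reach}$. For every $p$ there is a path on which, under constant input, its states never become $p$-periodic.*

*Proof.* Take a long path $v_0v_1\cdots$ in which only $v_0$ has colour $c$, and suppose that the states become $p$-periodic. All outputs are then 1. By the pigeonhole principle there are $i$ and $j\ge i+3$ such that $(v_i,v_{i+1})$ and $(v_j,v_{j+1})$ have the same embeddings in all layers throughout a period. Replace the edges $v_iv_{i+1}$ and $v_jv_{j+1}$ by $v_iv_{j+1}$ and $v_jv_{i+1}$. No message changes, so the cycle $v_{i+1}\cdots v_j$ outputs 1 forever although it does not contain $c$. □

## 5. Lower Bound for recTGNNs

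Fix a decision procedure for a property $\mathcal P\in\mathrm{LinQ}_\Delta$. We construct a rule that tracks $\mathcal P$ from arbitrary states.

The rule divides the graph into rooted trees. Each root sends pulses down its tree, at intervals that grow with the size of the tree, and nodes move over to neighbours that pulse more slowly. This continues until all trees have the same size. Each tree then compares its description with those of the adjacent trees, and slows down by one step if its own is maximal. When nothing moves any more, all descriptions agree and describe a quotient. A cycle of parent pointers might never pulse and could absorb the whole graph, so a separate mechanism destroys such cycles.

Throughout, $C$ is a component with $n$ nodes that stays fixed during the time considered. Implied constants depend only on $\Delta$ and the decision procedure.

### 5.1. Names

Every state contains a *name* in $\{1,\dots,\kappa\}$, where $\kappa=\Delta^2+2$. Two distinct nodes are *close* if they have a common neighbour. A node *clashes* if some close node has the same name but a different state.

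Fix a linear order on states. A clashing node *renames* if no close clashing node has a smaller state. It takes the least name carried neither by itself nor by a close node. Names change in no other way.

**Lemma 3 (Clashes).** *There are at most $\Delta^2n$ time steps at which some node of $C$ clashes.*

*Proof.* Close nodes that rename simultaneously have equal states, and hence equal names. So close nodes with different names keep different names. If there is a clash, a clashing node with the least state renames, while the node it clashes with does not. The number of close pairs with equal names therefore decreases. □

The rest of the rule lets a node read its own state, the state of its neighbour of each name (the least one if there are several), and its *input*. The input consists of its colour, its name and its number of neighbours of each name.

To analyse this part we remove repeated names. For an edge of $C$, build a possibly infinite tree as follows. Start with a copy of the edge. Whenever a copy of $v$ has no neighbour with some name that occurs among the neighbours of $v$, attach to it a new copy of one such neighbour. Every copy keeps the input of its original. We call the result a *network*. If $C$ has no edge, its network is $C$ itself.

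During an interval without clashes, giving each copy the states of its original yields a run on the network. In this run a name identifies at most one neighbour, and there are at most $n$ different *histories*, that is, sequences of states. Until the proof of Theorem 2 we consider one such run.

### 5.2. The Forest Rule

**Events.** A node stores either the name of its *parent* or a null value. It is a *root* if no neighbour has the stored name. A non-root has an *event* at time $t$ if its parent had one at time $t-1$. The events of a root are triggered by its counter, described below. A *gap* of a node is an interval $[a,b)$ between two consecutive events.

The *window* of an event at time $t$ is an interval whose last point is $t-1$. Its length is that of the gap just completed by the parent, or by the node itself if it is a root. A neighbour that had no event in the window is a *claimant*. Recognising claimants takes a constant number of bits, which record who has had an event since whose last event. These bits may be wrong initially, but a node always checks directly that a claimant had no event at time $t-1$.

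Every node also stores a queue of all names. At an event it takes the first of the following actions that applies.

1. If there are claimants, it *attaches* to the one that comes first in the queue. That neighbour becomes its parent, and the name moves to the end of the queue.
2. If its parent restarted at time $t-1$, it becomes a root.
3. Otherwise it *stays*, keeping its pointer.

In the first two cases the node *restarts*. Events and restarts are recorded in the state.

**Counters.** Every node has a counter in $\{0,\dots,\kappa+2\}$, which each event sets to 0. A node is *enrolled* if it stayed at its latest event, which is recorded in one bit. It is *called* if it is a root, or if it is enrolled and its parent's counter equals its name. It *waits* if its counter is the name of an enrolled child whose counter is at most $\kappa$.

A called node that does not wait and whose counter is at most $\kappa$ increments its counter. A root whose counter exceeds $\kappa$ has an event in the next step, with one exception: if the counter is $\kappa+1$ and the root's *bonus bit* is set, it first increments once more. We assume nothing about the bonus bits until Section 5.5.

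**Digits.** Let $D=3000$. Every node holds an integer *digit* $x(t)\in[D,14D]$ and remembers its previous digit. Roots use the digit $6D$. A non-root whose parent has digits $x'$ holds a multiplier $m\in\{2,\frac13\}$ and computes

$$x(t)=m\,\frac{x'(t-1)+x'(t-2)}2+e(t)-3e(t-1)+3e(t-2)-e(t-3).\tag{1}$$

The *residue* $e(t)\in\{0,\frac16,\dots,\frac56\}$ is chosen to make $x(t)$ an integer, and the last three residues are stored. On attaching at time $t$, a node sets the three earlier residues to 0. It takes $m=2$ if $x'(t-1)\le6D$ and $m=\frac13$ otherwise, so that

$$2D\le m\,x'(t-1)\le12D.\tag{2}$$

If (1) gives a value outside $[D,14D]$, the node *fails*. Overriding everything above, it then has an event and restarts as a root.

Exposing pointer cycles by an aperiodic structure is an idea of Itkis and Levin [8]. Multiplying averages by rationals whose product is never 1 is the principle of Kari's aperiodic tiles [11]. The rounding in (1) is third-order sigma-delta modulation [12]. It will keep the error bounded along chains of any length.

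### 5.3. Excluding Cycles

Let time start at 0. The restarts of a node divide its time into intervals called *lives*, each with a fixed parent and multiplier.

Suppose that $t\ge2$ lies in a non-root life with parent $u$. Then $u$ did not restart at time $t-1$, so $t-2$ and $t-1$ lie in one life of $u$. This *parent life* is the same for all such $t$. If a life begins at time $b$, its parent life begins by time $\max(b-2,0)$. If a life contains $t\ge 2j$, its $j$-th ancestor contains $[t-2j,t-j]$.

We use a special case of Baker's theorem [15, Theorem 3.1]: there is a constant $\gamma$ such that $|p\log2-q\log3|\ge(n+1)^{-\gamma}$ for all integers $p,q\ge0$ with $1\le p+q\le n$.

**Lemma 4 (No cycles).** *There is $T=n^{O(1)}$ with the following properties.*

*(a) A life that contains a time $t\ge T$ has fewer than $2n$ proper ancestors, and its chain of ancestors ends in a root life.*

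*(b) Failures occur at no more than $T+n$ time steps.*

*Proof.* Suppose that a life and its parent life both contain an interval $I$ of times at least 3, and let $A,A'$ be their average digits on $I$. When (1) is summed over $I$, the residues telescope. Thus $A=mA'+O(1/|I|)$, and so

$$\log A=\log m+\log A'+O(1/|I|).\tag{3}$$

(a) Suppose that there are ancestors $\lambda_1,\dots,\lambda_{2n}$. The $n+1$ lives $\lambda_n,\dots,\lambda_{2n}$ all contain $t-2n$. Two of them, $\lambda_i$ and $\lambda_j$ with $i<j$, belong to nodes with the same history, and therefore begin at the same time. Positive starting times strictly decrease along the chain, so $\lambda_i,\dots,\lambda_j$ all begin at 0.

Add up (3) along this part of the chain, with $I=[3,t-2n]$. The averages at its two ends are equal. Hence $|p\log2-q\log3|=O(n/|I|)$ with $p+q=j-i\le n$. For a sufficiently large polynomial $T$ this contradicts Baker's theorem.

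(b) Call a life *old* if it begins by time $5n$. Suppose that a node fails at a time $t>T$, and let $\lambda$ be the life it would be in at time $t$ had it not failed. We show that $\lambda$ is old. This suffices, because in each history at most one old life reaches beyond $T$.

By (a), applied to its parent life, $\lambda$ has a chain $\lambda^0,\dots,\lambda^d=\lambda$ that starts with a root life and has $d\le2n$. Write $x_j,e_j,m_j$ for the digits, residues and multiplier of $\lambda^j$. Put $a_0=6D$ and $a_j=m_ja_{j-1}$. The old lives form an initial segment of the chain, and they all contain $[5n,t-2n]$. For large $T$, (3) therefore gives

$$D-1\le a_j\le14D+1\tag{4}$$

whenever $\lambda^j$ is old. Clearly (4) also holds for $j=0$.

Let $y$ be the operator that delays a sequence by one step, and let $H=(y+y^2)/2$. Unrolling (1) gives, at every time from $5n$ on that lies in $\lambda^j$,

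$$x_j-a_j=\sum_{i=1}^{j}\frac{a_j}{a_i}\,H^{j-i}(1-y)^3e_i .$$

This uses (1) only at times that are at least 3 and lie in the respective lives.

Write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a polynomial. Binomial coefficients are unimodal, so

$$\|(1-y)H^i\|=2^{1-i}\binom{i}{\lfloor i/2\rfloor}\le\frac2{\sqrt{i+1}}.$$

The norm is submultiplicative and $\|H\|=1$. Splitting $H^i$ into three factors gives

$$\sum_{i\ge0}\|(1-y)^3H^i\|\le\sum_{i\ge0}\frac{8}{(\lfloor i/3\rfloor+1)^{3/2}}=24\,\zeta(3/2)<63.$$

Consequently, if (4) holds for $a_0,\dots,a_j$, then $|x_j-a_j|\le E:=15\cdot63<D/3$ at all these times.

Now proceed by induction along the non-root lives of the chain that are not old. If $\lambda^j$ begins at time $b>5n$, then $|x_{j-1}(b-1)-a_{j-1}|\le E$. By (2), $a_j\in[2D-2E,12D+2E]$. So (4) holds for $a_j$, and all digits of $\lambda^j$ lie in $[2D-3E,12D+3E]\subseteq[D,14D]$. If $\lambda$ were not old, the node would therefore not have failed. □

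### 5.4. Competition between Trees

Call an interval *calm* if it contains no clash and no failure. We fix a calm interval and again let time start at 0.

A gap of a root is called a *round*. A gap $[a,b)$ of a non-root has a *parent gap*, namely the gap of its parent that ends with the event at $b-1$. The parent gap begins at $a-1$ if the node stayed at time $a$, and earlier if it attached.

A gap *belongs* to the round that is reached by passing to parent gaps. It is a *member* of this round if no gap on the way, itself included, begins with an attachment. In particular a round is a member of itself. The *size* of a round is its number of members.

**Lemma 5 (Rounds).** *There is $R=O(n)$ such that the following holds in a calm interval, apart from its first $T+O(n)$ and last $O(n)$ steps.*

*(a) Every node has an event in any $R$ consecutive steps.*

*(b) Every gap belongs to a round and is at most as long as that round. Members are exactly as long. If the round begins at time $a$, the gap and its closing event lie in $[a,a+2R]$.*

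*(c) A round of size $s$ has length $(\kappa+1)s+1$, or one more if the root uses its bonus.*

*Proof.* (a) If a non-root has no event in $[a,b]$, its parent has none in $[a-1,b-1]$. By Lemma 4(a) it thus suffices to consider a root $w_0$ with no event in $[a,b]$, where $a\ge T$.

Let $t\in[a+2n,b)$ be a time at which its counter is at most $\kappa$. Let $w_{j+1}$ be the child for which $w_j$ waits at time $t$, if there is one. The latest event of an enrolled node directly followed an event of its present parent, unless it has had none after time 0. By induction, $w_j$ therefore has no event in $[a+j,t]$. By Lemma 4(a) the chain ends at some $j<2n$, and its last node increments its counter at time $t+1$.

So in each such step a counter is incremented that has not been reset since time $a+2n$. Each history allows this at most $\kappa+1$ times. Hence $b-a=O(n)$.

(b) A parent gap lies in the parent life, so by Lemma 4(a) a round is reached in fewer than $2n$ steps. The claims follow from the description of parent gaps if we take $R\ge2n$.

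(c) The event that opens the round moves down one level per step and resets the counters. A node at depth $d$ cannot reach counter value 1 before this event reaches depth $d+1$. From then on, its enrolled children are exactly the children that have a member gap. Induction from the leaves shows that a node with a member gap, once called, reaches counter value $\kappa+1$ after $(\kappa+1)s'$ steps, where $s'$ is the number of members in its subtree. The root's next event follows one or two steps after it reaches this value. □

We discard the exceptional steps of Lemma 5, and $O(n)$ further steps at both ends. In the remainder, claimants are recognised correctly and all rounds have size $O(n)$.

**Lemma 6 (Largest rounds persist).** *Let $\rho$ be a round that begins at time $a$, and suppose that no round beginning in $[a-4R,a+4R]$ has larger size. Then every gap belonging to $\rho$ is a member and ends with a stay. The gaps that follow these are the members of a round of the same size.*

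*Proof.* Call a gap of $\rho$ *direct* if it is $\rho$ itself or its parent gap is a member. The event closing a direct gap has a window as long as $\rho$.

Suppose first that none of these events has a claimant. By induction on depth all of them are stays. Each direct gap is then followed by a member of the root's next round. That round is not larger than $\rho$, so every direct gap is a member. Hence every gap of $\rho$ is a member, and the lemma holds.

Suppose now that one of these events has a claimant. Then a node attaches to a neighbour whose current gap properly contains the window. This gap belongs to a round $\rho'$ that is longer than $\rho$ and begins within $2R$ of $a$. By Lemma 5(c), $\rho'$ has the same size as $\rho$ and uses the bonus. No round beginning within $2R$ of the start of $\rho'$ is longer than $\rho'$. Thus the events closing the direct gaps of $\rho'$ have no claimants, and by the first case every gap of $\rho'$ is a member. But the attaching node has opened a gap of $\rho'$ that is not a member, a contradiction. □

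**Lemma 7 (Defection).** *Let $u,v$ be neighbours and $\ell\le R$. Suppose that, for a sufficiently long time $O(n^2)$, all gaps of $u$ have length at least $\ell$ and all windows of $v$ are shorter than $\ell$. Then $v$ attaches to $u$ during this time.*

*Proof.* If $v$ does not attach at an event at time $a$, its next window begins at $a$. If it attaches, its next window properly contains the present one. A series of attachments therefore lasts fewer than $\ell$ steps.

Let $a<a'$ be consecutive events at which $v$ does not attach. The window at $a'$ contains $[a,a')$, so $a'-a\le\ell-1$. The first window after $a$ is contained in $[a,a')$. So either $u$ is a claimant for that window, or $u$ has an event in $[a,a')$.

Now $\ell$ consecutive intervals of this kind contain at most $\ell(\ell-1)$ time points, whereas $\ell$ events of $u$ span at least $\ell(\ell-1)+1$. Hence $u$ is a claimant at least once in every $O(n^2)$ steps. Whenever it is a claimant and is not chosen, a name ahead of it in the queue moves behind it. This happens fewer than $\kappa$ times before $u$ is chosen. □

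Call an interval *stable* if no node has a failure or restart in it and the pointers form rooted trees that all have the same size $s=O(n)$.

**Lemma 8 (Equal sizes).** *All but $n^{O(1)}$ steps of a calm interval are covered by $O(n)$ stable intervals.*

*Proof.* Divide time into blocks of length $4R$. By Lemma 5 a round begins in every block. Let $s_j$ be the largest size of a round beginning in block $j$.

If $s_{j-1}\le s_j$ and $s_{j+1}\le s_j$, then by Lemma 6 a largest round of block $j$ is repeated until block $j+1$, so $s_{j+1}=s_j$. The sequence $(s_j)$ therefore first decreases strictly and then never decreases. It splits into $O(n)$ constant parts.

Consider one part, with value $s$, and discard three blocks at each end. Put $\ell=(\kappa+1)s+1$, and call a gap *long* if its length is at least $\ell$. Rounds of smaller size are shorter than $\ell$. By Lemmas 5 and 6, the long gaps are exactly the gaps that belong to rounds of size $s$, and the following facts hold.

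- A long gap ends with a stay and is followed by a long gap.
- No node attaches to a neighbour whose current gap is long.
- An event whose window has length at least $\ell$ closes a long gap.

Let $F(t)$ be the set of nodes whose gap at time $t$ is long. It is non-empty and grows with $t$. By Lemma 7 and the last two facts, every neighbour of $F(t)$ lies in $F(t+O(n^2))$. Membership in $F(t)$ depends only on the history of a node. Since the network is connected and has at most $n$ histories, $F$ contains all nodes after $O(n^3)$ steps. From then on no node restarts, and every tree has $s$ nodes. □

### 5.5. Computing on the Quotient

**Laps.** We add a second copy of the events and counters. It follows the same parent pointers, but has no claimants, restarts or bonus, and treats all children as enrolled.

Consider a stable interval and let $N=(\kappa+1)s$. As in Lemma 5, after $O(n)$ steps every tree performs *laps* of exactly $N+1$ steps. A lap contains $N$ increments, one at a time, and consecutive increments occur at the same node or at adjacent nodes.

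Give each node $v$ tape cells $(v,0),\dots,(v,\kappa)$, and visit $(v,j)$ when its second counter leaves the value $j$. A finite control can be handed from each visit to the next, and from each lap to the next. Each tree is thus a machine that repeatedly sweeps a tape of length $N$. This simulates a Turing machine with $O(s)$ cells with polynomial slowdown. To move a head left, advance a marker by one cell per lap until it directly precedes the head. Machines on tree traversals, together with timers, are also used in [8].

**Timers.** Each machine has a counter on separate tracks, for which every tape content is a legal value. It consists either of a constant number of unary digits, each given by the number of marked cells on a track, or of $O(N)$ binary digits. It is incremented continually. On overflow, the control and the work tracks are reset and a new run begins. A machine that has finished, or that exceeds its space, idles until then.

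**Displays.** Each machine has a *display* at every node $v$, which it writes at cell $(v,0)$. At cell $(v,j)$ it can read the input of $v$ and all displays of $v$ and of its neighbour named $j$. All laps have the same length, so a reader sees each successive value of a display exactly once.

To *show* a word, a machine displays it once per run between start and end markers, with blanks inserted as needed. A reader obtains the $i$-th symbol of a shown word by waiting for the start marker and counting non-blank symbols. A binary counter can be incremented and compared within one lap, so the reader keeps pace. Shown words of polynomial length can therefore be used as read-only input.

**Keys.** Number the nodes of each tree $1,\dots,s$ in the order of their first visits, and call this number the *index*. The *key* of a tree is a word with one entry for each index $i$. The entry lists the colour of the node with index $i$. For each name among its neighbours, it also lists the multiplicity of that name given in the node's input, and the index that the neighbour with this name has in its own tree.

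Each tree runs four machines.

1. $\mathcal M_1$ shows at every node its index.
2. $\mathcal M_2$ reads these indices and shows the key of its tree at every node, producing it symbol by symbol.
3. $\mathcal M_3$ reads the keys. It sets the root's bonus bit to 1 if no adjacent tree has a lexicographically greater key, and to 0 otherwise.
4. $\mathcal M_4$ reads its own key as a quotient, in which $M_{ij}$ is the total multiplicity that entry $i$ lists with index $j$. For each $i$ it runs the decision procedure and writes the answer into the output bit of the node with index $i$.

Resets leave the bonus and output bits unchanged. We choose the timers in this order, each long enough for a complete run once the earlier machines work correctly. The first three timers are polynomial. The fourth has a period of at most $\tau(n)$ time steps, where $\tau(n)=2^{O(n)}$ in general, and $\tau(n)=n^{O(1)}$ if the decision procedure runs in polynomial time. This completes the rule.

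**Lemma 9 (Equal keys).** *If a stable interval is longer than a suitable bound $n^{O(1)}$, all trees have the same key.*

*Proof.* Within $n^{O(1)}$ steps the machines $\mathcal M_1,\mathcal M_2,\mathcal M_3$ are reset and complete correct runs, one after the other. From then on the bonus bits are constant.

There are finitely many keys and the network is connected. If the keys differ, some tree with the greatest key is therefore adjacent to a tree with a smaller key. The first has bonus 1 and the second has bonus 0. Let $u$ in the first and $v$ in the second be neighbours. The gaps of $u$ have length $N+2$ and the windows of $v$ have length $N+1$. By Lemma 7, $v$ restarts within $O(n^2)$ steps, contradicting stability. □

**Theorem 2 (Recovery from arbitrary states).** *Every $\mathcal P\in\mathrm{LinQ}_\Delta$ is tracked by a rule, with cost $2^{O(n)}$. If the linear-space decision procedure also runs in polynomial time, the cost is $n^{O(1)}$. Both bounds hold for arbitrary states at the beginning of the interval considered.*

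*Proof.* For each interval without clashes, choose one network for each edge of $C$, or $C$ itself if it has no edge. Call a time step *good* for a network if it lies in a stable interval and the following conditions hold.

- All trees have the same key.
- The last words completed at each node by $\mathcal M_1$ and $\mathcal M_2$ are its index and this key.
- In every tree, $\mathcal M_4$ has been through a full timer period with this key as its input.

There are polynomially many intervals without clashes by Lemma 3, polynomially many calm intervals in each of them by Lemma 4(b), and $O(n)$ stable intervals in each of those by Lemma 8. By Lemma 9, a stable interval contains at most $n^{O(1)}+O(\tau(n))$ steps that are not good. So all but $n^{O(1)}\tau(n)$ steps are good for all the chosen networks.

Consider such a step. Assign to each node $v$ of $C$ the index $i(v)$ and the key that it has shown last. These are the index and the key of every copy of $v$, because copies have the history of their original. Every edge of $C$ occurs in one of the networks. Hence adjacent nodes have the same key, and so all nodes of $C$ do.

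For the same reason, entry $i(v)$ of this key gives the colour of $v$, its number of neighbours of each name, and the index $i(u)$ of every neighbour $u$ with that name. Every index occurs in $C$, since it occurs in a network. The indices therefore form an equitable partition of $C$, and its quotient is the one read by $\mathcal M_4$. On this input the decision procedure keeps its bounds and answers correctly, so all outputs are correct. □

## 6. Separation

**Theorem 3 (Finite-state recTGNNs track $\mathrm{LinQ}_\Delta$).** *For a property $\mathcal P$ of undirected graphs of degree at most $\Delta$, the following are equivalent.*

1. *A guarded $\mu\mathrm{TL}_f\times\mathrm{K}^\#$ formula tracks $\mathcal P$.*
2. *A finite-state recTGNN tracks $\mathcal P$.*
3. *The outputs of some finite-state recTGNN eventually agree with $\mathcal P$ on every constant temporal graph of degree at most $\Delta$.*
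4. *$\mathcal P\in\mathrm{LinQ}_\Delta$.*

*Proof.* By [1, Theorem 2], (1) implies (2), and clearly (2) implies (3). Lemma 2 leads from (3) to (4). Theorem 2 and Lemma 1 lead from (4) to (1). □

Thus, on bounded degree, whatever a finite-state recTGNN can compute on a fixed graph from a clean start, another one can recover after arbitrary unannounced changes. For the modal $\mu$-calculus we obtain a guarded transformation with few errors.

**Corollary 1 (Guarded transformation with polynomial cost).** *For every $\Delta$ and every closed formula $\varphi$ of $\mu\mathrm{K}^\#$ there is a guarded $\mu\mathrm{TL}_f\times\mathrm{K}^\#$ formula $\psi$, and hence a finite-state recTGNN, with the following property. On every temporal graph with $n$ nodes, degree at most $\Delta$ and $h$ changes of snapshot, $\psi$ agrees with $\varphi$ at all nodes at all but $(h+1)\,n^{O(1)}$ time steps. The polynomial depends on $\varphi$ and $\Delta$.*

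*Proof.* In the evaluation of $\varphi$ by nested iteration, every set that occurs is a union of classes of any given equitable partition. The evaluation can therefore be carried out on the quotient, with $k$ bits per subformula and in time $k^{O(|\varphi|)}$. Apply Theorem 2 and Lemma 1, and sum over components and constant intervals. □

Table 1 summarises the results. On words, viewed as temporal graphs without edges, both architectures track only Boolean combinations of the current colours. For $\Delta\ge2$ they are separated by $\mathit{reach}$, which is not definable in $\mathrm{K}^\#$. The separation needs no complexity assumption, and it holds for GSSMs with arbitrary gates and precision.

**Table 1**
Properties tracked on words and on undirected graphs of degree at most $\Delta$.

| Architecture | Words | Degree at most $\Delta$ |
|---|---|---|
| GSSM, any gates and precision | current colours | $=\mathrm{K}^\#$ |
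| Finite-state recTGNN, polynomial cost | current colours | $\supseteq\mu\mathrm{K}^\#$ |
| Finite-state recTGNN, any cost | current colours | $=\mathrm{LinQ}_\Delta$ |

## 7. Conclusion

On undirected graphs of bounded degree, recursion through time can replace recursion along edges at the price of polynomially many wrong steps per change. Finite-state recTGNNs track every property that their memory and the symmetries of the graph permit, while GSSMs track only local properties.

Two questions remain open. The number of states depends on $\Delta$, and we do not know whether one finite-state recTGNN can track $\mathit{reach}$ on graphs of all degrees. Also, the polynomial bound counts wrong steps and does not place them directly after the change. They lie within the first $2^{O(n)}$ steps, after which the run is periodic, but our analysis does not exclude a late clash or failure. It is open whether polynomial cost can always be strengthened to polynomial delay.

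## Declaration on Generative AI

This paper was written by an AI system.

## References

[1] E. Alsmann, L. Noori, M. Lange, Words and temporal graphs: Comparing the expressive power of state space models and recurrent neural networks, in: LOGICNN, 2026.

[2] M. Sälzer, P. A. Wałęga, M. Lange, The logical expressiveness of temporal GNNs via two-dimensional product logics, in: NeurIPS, 2025. arXiv:2505.11930.

[3] V. Ahvonen, D. Heiman, A. Kuusisto, C. Lutz, Logical characterizations of recurrent graph neural networks with reals and floats, in: NeurIPS, 2024.

[4] J. Bollen, J. Van den Bussche, S. Vansummeren, J. Virtema, Halting recurrent GNNs and the graded μ-calculus, in: KR, 2025. arXiv:2505.11050.

[5] E. Rosenbluth, M. Grohe, Repetition makes perfect: Recurrent graph neural networks match message-passing limit, 2025. arXiv:2505.00291.

[6] E. W. Dijkstra, Self-stabilizing systems in spite of distributed control, Communications of the ACM 17 (1974) 643–644.

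[7] P. Boldi, S. Vigna, Universal dynamic synchronous self-stabilization, Distributed Computing 15 (2002) 137–153.

[8] G. Itkis, L. A. Levin, Flat holonomies on automata networks, in: STACS, 2006. arXiv:cs/0512077.

[9] L. Blin, F. Petit, S. Tixeuil, Deterministic synchronous self-stabilizing BFS construction with constant space complexity, 2025. arXiv:2505.06596.

[10] N. Bacquey, Complexity classes on spatially periodic cellular automata, in: STACS, 2014. doi:10.4230/LIPIcs.STACS.2014.112.

[11] J. Kari, A small aperiodic set of Wang tiles, Discrete Mathematics 160 (1996) 259–264.

[12] I. Daubechies, R. DeVore, Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order, Annals of Mathematics 158 (2003) 679–710.

[13] H. Bekić, Programming Languages and Their Definition, volume 177 of LNCS, Springer, 1984.

[14] S. Dolev, M. G. Gouda, M. Schneider, Memory requirements for silent stabilization, Acta Informatica 36 (1999) 447–462.

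[15] A. Baker, Transcendental Number Theory, Cambridge University Press, 1975.
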